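\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\hmu}{\widehat{\mu}}

\title{\bfseries A Short Proof of the Nash Regret Guarantee\\ for Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Nash regret bound of Sawarni, Pal, and Barman for stochastic linear bandits. Nash regret is the amount by which the geometric mean of the expected rewards in $T$ rounds falls short of the best mean $\mu^*$. For a finite arm set $\cX\subset\R^d$ and non-negative $\nu$-sub-Poisson rewards, the bound is $O\big(\beta\sqrt{d\nu/T}\,\log(T|\cX|)\big)$, where $\beta=\max\{1,\mu^*\log d\}$.

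Earlier analyses start with a warm-up stage built on the John ellipsoid. We show that this stage can be dropped, because an optimal design played in random order already earns $\Omega(\mu^*/d)$ in every round. What remains is phased elimination on the square roots of the estimates, and its analysis needs a single additive tail bound. The same lemmas prove the guarantee for the original algorithm \textsc{LinNash}, and they extend to infinite arm sets.
\end{abstract}

\section{Introduction}

In many uses of bandit algorithms, each round serves a different person. A clinical trial, for example, treats one patient per round. An algorithm with a good average reward may still give its first patients almost nothing. To penalize this, Barman, Khan, Maiti, and Sawarni \cite{BKMS23} proposed scoring an algorithm by the geometric mean of its expected rewards, which is the Nash social welfare of the people served. The shortfall of this score from the best mean $\mu^*$ is the \emph{Nash regret}, $\NR_T$.

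Sawarni, Pal, and Barman \cite{SPB23} brought this objective to linear bandits. Their main result (Theorem~1 there) concerns a finite arm set $\cX\subset\R^d$ with non-negative $\nu$-sub-Poisson rewards. It states that a polynomial-time algorithm, \textsc{LinNash}, achieves
\begin{equation}\label{eq:target}
\NR_T=O\left(\beta\sqrt{\frac{d\nu}{T}}\,\log(T|\cX|)\right),
\qquad \beta:=\max\{1,\ \mu^*\log d\}.
\end{equation}

Their proof has two layers. First, a warm-up stage tosses coins to interleave a Kiefer--Wolfowitz design with a second distribution, obtained from the theorems of John and Carath\'eodory, that protects the early rounds. Second, an elimination stage is analyzed through multiplicative tail bounds, which measure the error at each arm against the mean of that arm. Arms with small and large means then need separate treatment. The present work removes the warm-up stage, the multiplicative bounds, and the division of the arms.

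\subsection{Our Contributions and Techniques}

We prove \eqref{eq:target} in Sections~\ref{sec:prelim} and~\ref{sec:main}, using only elementary linear algebra and Markov's inequality. The algorithm, \textsc{RootElim}, is a single loop and runs in polynomial time. Two observations account for the brevity.

\emph{The design protects every round.} Least squares writes $\mu^*$ as a combination of the means of the pulled arms, and a good design makes every coefficient small. Since the means are non-negative, their sum must be large. Shuffling the design therefore gives each round an expected reward of at least $\mu^*/(2d)$.

\emph{One error bound serves all arms.} It is enough to measure every estimation error against $\mu^*$. The resulting bound has the form $(\sqrt{\mu^*}+\varepsilon)^2-\mu^*$ for a known $\varepsilon$. Hence we can compare the square roots of the estimates using a fixed margin, without knowing $\mu^*$.

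The bound we obtain (Theorem~\ref{thm:main}) is sharper than \eqref{eq:target} in its leading term. Section~\ref{sec:linnash} uses the same lemmas to prove the guarantee for \textsc{LinNash} itself, with the logarithm replaced by its square root. Section~\ref{sec:infinite} treats infinite arm sets.

Two points in \cite{SPB23} call for comment. First, no algorithm can satisfy \eqref{eq:target} as $\nu\to0$ with $T$ fixed, so some condition on the horizon is implicit in the statement (Appendix~\ref{app:horizon}). The proof in \cite{SPB23} uses $\nu T\log(T|\cX|)=\Omega(d^3)$. We need less: \textsc{RootElim} satisfies \eqref{eq:target} for every $T$ if $\nu=\Omega(1)$, and for every $\nu$ if $T\ge d/\nu$. Second, the multiplicative tail bound of \cite{SPB23} can fail when some least squares coefficients are negative (Appendix~\ref{app:tail}). Our argument does not use that bound, so it also closes this gap.

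\subsection{Other Related Work}

The closest later work is by Sarkar, Pandey, and Ray Chowdhury \cite{SPC26a}. For compact arm sets, norm-bounded instances, and $\sigma$-sub-Gaussian rewards, they obtain Nash regret $O(\sigma d\log T/\sqrt T)$, which settles the dependence on $d$ left open in \cite{SPB23}. They too work with additive confidence bounds. To do so, they keep the interleaved John ellipsoid warm-up and add a data-dependent rule for ending it. That theorem does not imply \eqref{eq:target}, since its rate is linear in $d$ and Poisson rewards are not sub-Gaussian. For unstructured bandits, see \cite{BKMS23,KJBT25,SPC26b,Gho26}.

{\it Borrowed Tools.} Phased elimination with optimal designs is a textbook method \cite[Chapter~22]{LS20}. Lemma~\ref{lem:design} is an instance of Fedorov's exchange method \cite{Fed72}, analyzed by Madan et al.\ \cite{MSTX19}. Writing all arms with bounded coefficients is the idea behind barycentric spanners \cite{AK08}. Our tail bound is the usual Bernstein computation, and the square root is the classical variance-stabilizing map for Poisson data \cite{Ans48}. The elimination rule is a rewriting of the one in \cite{SPB23}, which descends from \cite{BKMS23}. Splitting the geometric mean into early and late rounds, as in Lemma~\ref{lem:gm}, is also standard \cite{BKMS23,SPB23,Gho26}.

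\section{Problem Formulation and Preliminaries}\label{sec:prelim}

The learner is given a finite set of arms $\cX\subset\R^d$, a horizon $T\ge2$, and a parameter $\nu>0$. Each pull of an arm $x$ returns a fresh, independent copy of a non-negative reward $r_x$ with mean $\mu(x)=\langle x,\theta^*\rangle$, where $\theta^*$ is unknown. Fix a best arm $x^*$ and put $\mu^*=\mu(x^*)$. If $X_t$ is the arm pulled in round $t$, then
\[
\NR_T:=\mu^*-\Big(\prod_{t=1}^T m_t\Big)^{1/T},\qquad\text{where } m_t:=\E[\mu(X_t)].
\]
Note that $\NR_T\le\mu^*$, so we may assume $\mu^*>0$. Passing to a subspace, we assume that $\cX$ spans $\R^d$. In dimension one the longest arm is optimal and there is nothing to learn, so we take $|\cX|\ge d\ge2$. Logarithms are natural, and
\[
L:=\log(T|\cX|)\ \ge\ \max\{1,\log d\}.
\]

\subsection{Sub-Poisson Rewards}

The rewards are $\nu$-sub-Poisson, meaning that $\E[e^{\lambda r_x}]\le\exp\big(\mu(x)(e^{\nu\lambda}-1)/\nu\big)$ for all $\lambda\in\R$. Since $e^u\le1+u+u^2$ for $|u|\le1$, and $0\le\mu(x)\le\mu^*$, this gives
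\begin{equation}\label{eq:mgf}
\E\big[e^{\lambda(r_x-\mu(x))}\big]\le e^{\nu\mu^*\lambda^2}\qquad\text{for }|\lambda|\le1/\nu.
\end{equation}

\subsection{Optimal Design}

Let $\cA\subseteq\cX$ be nonempty and let $n>0$. Consider a list $x_1,\dots,x_N$ of arms from $\cA$, with repetitions allowed, and put $\bV=\sum_i x_ix_i^\top$. We call the list an \emph{$n$-design} for $\cA$ if it has the same span as $\cA$ and
\[
x^\top\bV^{-1}x\le d/n\qquad\text{for all }x\in\cA.
\]
Inverses and determinants are taken on the span of $\cA$.\footnote{If $\cA=\{0\}$, every list qualifies and all coefficients below are zero.} For an $n$-design and any $x\in\cA$, the least squares coefficients $c_i(x):=x^\top\bV^{-1}x_i$ satisfy
\begin{equation}\label{eq:coef}
\sum_i c_i(x)\,\mu(x_i)=\mu(x),\qquad
\sum_i c_i(x)^2\le\frac dn,\qquad
|c_i(x)|\le\frac dn.
\end{equation}
Indeed, $\sum_i c_i(x)x_i=\bV\bV^{-1}x=x$ and $\sum_i c_i(x)^2=x^\top\bV^{-1}x$. The last bound is the Cauchy--Schwarz inequality for the inner product defined by $\bV^{-1}$.

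\begin{lemma}\label{lem:design}
For every nonempty $\cA\subseteq\cX$ and every integer $n\ge d$, there is an $n$-design for $\cA$ of length $2n$.
\end{lemma}

\begin{proof}
Choose a list of length $2n$ that maximizes $\det\bV$. The maximum is positive. Suppose that some $x\in\cA$ has $x^\top\bV^{-1}x>d/n$, and append it. The new matrix $\bW=\bV+xx^\top$ has $\det\bW=(1+x^\top\bV^{-1}x)\det\bV$. Over the $2n+1$ entries $y$ of the new list, the numbers $y^\top\bW^{-1}y$ sum to $\operatorname{tr}(\bW^{-1}\bW)\le d$. Delete an entry $y$ for which this number is smallest. This multiplies the determinant by $1-y^\top\bW^{-1}y$. In total, the determinant has grown by a factor of at least
\[
\Big(1+\frac dn\Big)\Big(1-\frac d{2n+1}\Big)=1+\frac{d(n+1-d)}{n(2n+1)}\ge1+\frac1{2n+1},
\]
contradicting maximality.
\end{proof}

\section{Our Algorithm \textsc{RootElim} and Main Results}\label{sec:main}

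Algorithm~\ref{alg} runs in phases of doubling length. Subsection~\ref{sec:floor} bounds the expected reward from below in every round, and Subsection~\ref{sec:elim} shows that the surviving arms approach the optimum. Subsection~\ref{sec:result} combines the two.

\begin{algorithm}[ht]
\caption{\textsc{RootElim}}\label{alg}
\textbf{Input:} Arm set $\cX$, horizon $T$, and parameter $\nu$.
\begin{algorithmic}[1]
\STATE Set $\cA\leftarrow\cX$.
\FOR{$n=d,2d,4d,\dots$, stopping as soon as $T$ pulls have been made}
\STATE Find an $n$-design $x_1,\dots,x_{2n}$ for $\cA$.
\STATE Pull its entries in uniformly random order. Let $r_i$ be the reward of entry $x_i$.
\STATE For $x\in\cA$, set $\hmu(x)=\sum_i c_i(x)\,r_i$ and $s(x)=\sqrt{\max\{\hmu(x),0\}}$.\label{line:est}
\STATE Update $\cA\leftarrow\big\{x\in\cA:\ s(x)\ge\max_{z\in\cA}s(z)-6\sqrt{d\nu L/n}\big\}$.\label{line:elim}
\ENDFOR
\end{algorithmic}
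\end{algorithm}

\subsection{Sampling via Shuffled Optimal Design}\label{sec:floor}

The next lemma takes the place of the warm-up stage.

\begin{lemma}\label{lem:floor}
If $x^*\in\cA$, then every $n$-design $x_1,\dots,x_{2n}$ for $\cA$ satisfies $\frac1{2n}\sum_i\mu(x_i)\ge\frac{\mu^*}{2d}$.
\end{lemma}

\begin{proof}
The means are non-negative, so \eqref{eq:coef} gives $\mu^*=\sum_i c_i(x^*)\mu(x_i)\le\frac dn\sum_i\mu(x_i)$.
\end{proof}

\subsection{Phased Elimination via Square Roots of Estimates}\label{sec:elim}

The following lemma requires no lower bound on $n$ or on any mean. It therefore applies from the first phase onward.

\begin{lemma}\label{lem:elim}
Suppose that $x^*\in\cA$. Pull the entries of a fixed $n$-design for $\cA$, of any length, and execute Lines~\ref{line:est} and~\ref{line:elim}. With probability at least $1-T^{-2}$, the arm $x^*$ survives and every survivor $x$ satisfies
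\[
\mu(x)\ge\mu^*-24\sqrt{\mu^*d\nu L/n}.
\]
\end{lemma}

\begin{proof}
Put $a=\sqrt{\mu^*}$, $w=d\nu/n$, and $\varepsilon=\frac32\sqrt{wL}$. The margin in Line~\ref{line:elim} is then $4\varepsilon$, and the claimed inequality reads $\mu(x)\ge a^2-16a\varepsilon$.

Fix $x\in\cA$ and let $Z=\hmu(x)-\mu(x)=\sum_i c_i(x)(r_i-\mu(x_i))$. Take $\eta=\varepsilon/(a+\varepsilon)\le1$. By \eqref{eq:coef}, we have $|\eta c_i(x)/w|\le1/\nu$. Hence \eqref{eq:mgf} and independence give
\[
\E\big[e^{\pm\eta Z/w}\big]\le\exp\Big(\frac{\nu a^2\eta^2}{w^2}\sum_i c_i(x)^2\Big)\le e^{\eta^2a^2/w}\le e^{\eta a\varepsilon/w}.
\]
By Markov's inequality,
\[
\prob\big\{|Z|>2a\varepsilon+\varepsilon^2\big\}\le2e^{-\eta\varepsilon(a+\varepsilon)/w}=2e^{-\varepsilon^2/w}\le\frac{2}{(T|\cX|)^2}.
\]
Thus, with probability at least $1-T^{-2}$,
\begin{equation}\label{eq:error}
|\hmu(x)-\mu(x)|\le2a\varepsilon+\varepsilon^2\qquad\text{for all }x\in\cA.
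\end{equation}

Assume \eqref{eq:error}. Every $z\in\cA$ has $\hmu(z)\le(a+\varepsilon)^2$, so $s(z)\le a+\varepsilon$. Also $s(x^*)\ge a-3\varepsilon$: this is trivial if $a\le3\varepsilon$, and otherwise $\hmu(x^*)\ge a^2-3a\varepsilon\ge(a-3\varepsilon)^2$. Therefore $x^*$ survives, and every survivor $x$ has $s(x)\ge a-7\varepsilon$. If $a>7\varepsilon$, it follows that
\[
\mu(x)\ge(a-7\varepsilon)^2-2a\varepsilon-\varepsilon^2\ge a^2-16a\varepsilon.
\]
If $a\le7\varepsilon$, then $\mu(x)\ge0\ge a^2-16a\varepsilon$.
\end{proof}

\subsection{Main Result}\label{sec:result}

We first convert bounds on individual rounds into a bound on Nash regret.

\begin{lemma}\label{lem:gm}
Let $D\ge1$, $\tau\ge0$, and $t_0\ge4\tau$. Suppose that $m_t\ge(1-\frac1T)\mu^*/D$ in rounds $t\le t_0$, and that $m_t\ge(1-\frac1T)\mu^*(1-\sqrt{\tau/t})$ in rounds $t>t_0$. Then
\[
\NR_T\le\mu^*\left(\frac{1+t_0\log D}{T}+4\sqrt{\frac\tau T}\right).
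\]
\end{lemma}

\begin{proof}
We have $1-u\ge e^{-2u}$ on $[0,\frac12]$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. So the geometric mean of the $m_t$ is at least $\mu^*(1-\frac1T)e^{-y}$, where $y=(t_0\log D)/T+4\sqrt{\tau/T}$. Finally, $(1-\frac1T)e^{-y}\ge1-\frac1T-y$.
\end{proof}

\begin{theorem}\label{thm:main}
For every finite arm set $\cX\subset\R^d$, every horizon $T$, and non-negative $\nu$-sub-Poisson rewards, \textsc{RootElim} satisfies
\begin{equation}\label{eq:main}
\NR_T=O\left(\sqrt{\frac{\mu^*d\nu L}{T}}+\frac{(\mu^*+\nu L)\,d\log d}{T}\right).
\end{equation}
In particular, with $\rho:=\sqrt{d\nu/T}\,\log(T|\cX|)$, the bound $\NR_T=O(\beta\rho)$ of \eqref{eq:target} holds whenever
\begin{equation}\label{eq:horizon}
\rho=\Omega\big(\min\{1,d/T\}\big).
\end{equation}
\end{theorem}

\begin{proof}
Fix a round $t$ and let $n$ be the parameter of its phase, so that $t\le2(d+2d+\dots+n)\le4n$. Let $E_t$ be the event that the conclusion of Lemma~\ref{lem:elim} held in all earlier phases. Apply that lemma to these phases in turn, conditionally on the past and on the order of the pulls. There are fewer than $T$ of them, so $\prob\{E_t\}\ge1-1/T$.

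On $E_t$ we have $x^*\in\cA$. Given the earlier phases, $X_t$ is a uniformly random entry of the design. Since the means are non-negative, Lemma~\ref{lem:floor} yields $m_t\ge(1-\frac1T)\mu^*/(2d)$.

If $t>2d$, then $X_t$ has survived a phase with parameter $n/2\ge t/8$. Hence, on $E_t$,
\begin{equation}\label{eq:late}
\mu(X_t)\ge\mu^*\big(1-\sqrt{\tau/t}\big),\qquad\text{where }\tau:=8\cdot24^2\,d\nu L/\mu^*.
\end{equation}
Lemma~\ref{lem:gm} now applies with $D=2d$ and $t_0=2d+4\tau$, and it gives \eqref{eq:main}.

For the second claim, assume \eqref{eq:horizon} and note that $\mu^*$ and $\sqrt{\mu^*}$ are both $O(\beta)$. If $\rho\ge1$ or $d\ge T$, then $\rho=\Omega(1)$ and $\NR_T\le\mu^*=O(\beta\rho)$. Otherwise, each term of \eqref{eq:main} is $O(\beta\rho)$:
\[
\sqrt{\frac{\mu^*d\nu L}{T}}\le\sqrt{\mu^*}\,\rho,\qquad
\frac{\mu^*d\log d}{T}\le\beta\,\frac dT=O(\beta\rho),\qquad
\frac{\nu Ld\log d}{T}\le\rho^2\le\rho.\qedhere
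\]
\end{proof}

Condition \eqref{eq:horizon} holds if $\nu=\Omega(1)$ or $T\ge d/\nu$. It also holds throughout the range covered by the proof in \cite{SPB23}. That proof uses the inequality $2\sqrt{Td\nu L}\ge d(d+1)/2$, which implies $\rho\ge d^2/(4T)$. In the normalized case $\mu^*\le1\le\nu$, the bound \eqref{eq:main} is $O(\rho+\rho^2)$. Together with $\NR_T\le1$, this gives $\NR_T=O(\rho)$, with no factor of $\log d$.

\paragraph{Computational Efficiency of \textsc{RootElim}.}
To find a design, start from any spanning list of length $2n$ and repeat the exchange in Lemma~\ref{lem:design} while some arm violates the design inequality. Each exchange raises $\log\det\bV$ by $\Omega(1/n)$. For rational arms, the range of $\log\det\bV$ over spanning lists is polynomial in $\log n$ and the encoding length of $\cX$. Since $n\le\max\{d,T\}$ in every phase, the total running time is polynomial in $T$ and that length.

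\section{Extension of the Analysis to \textsc{LinNash}}\label{sec:linnash}

The proof of \eqref{eq:target} is complete. Since \cite{SPB23} states the bound for a particular algorithm, we now check that Lemmas~\ref{lem:elim} and~\ref{lem:gm} cover that algorithm too. Its definition rests on two classical results, which we use only in this section.

\begin{itemize}
\item \emph{Kiefer--Wolfowitz} (\cite{KW60}; \cite[Chapter~21]{LS20}). Among probability distributions $\lambda$ on a finite set $\cA$, some maximizer of $\det\sum_z\lambda_zzz^\top$ is supported on at most $d(d+1)/2$ arms. Every maximizer satisfies $x^\top(\sum_z\lambda_zzz^\top)^{-1}x\le d$ for all $x\in\cA$.
\item \emph{John} \cite{Joh48}. The convex hull $K$ of $\cX$ contains an ellipsoid $J$ of maximum volume within its affine hull. If $c$ is the center of $J$, then $K\subseteq c+d(J-c)$.
\end{itemize}

Given a maximizer $\lambda$ with small support, let $Q(\cA,n)$ be the list with $\lceil\lambda_zn\rceil$ copies of each arm $z$. Its length is at most $n+d(d+1)/2$. Every list from $\cA$ that contains it is an $n$-design, because then $\bV\succeq n\sum_z\lambda_zzz^\top$.

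Put $n_0=\sqrt{Td\nu L}$. Part~I of \textsc{LinNash} lasts $\widetilde T=\lceil3n_0\rceil$ rounds, and each round tosses a fair coin. On tails it pulls the next unused entry of $Q(\cX,n_0)$. On heads, or if that list is exhausted, it samples an arm from a distribution with mean vector $c$. Part~I ends with an elimination step with parameter $n=n_0$. Part~II has phases $n=2n_0,4n_0,\dots$, each of which pulls $Q(\cA,n)$ and then eliminates. With $h=3\sqrt{d\nu L/n}$, an elimination step keeps $x$ if and only if\footnote{We read negative estimates as zero, since the confidence bounds of \cite{SPB23} are otherwise undefined. As in the analysis there, the estimates use the current phase only, and $z$ ranges over the surviving arms.}
\[
s(x)^2+2h\,s(x)\ \ge\ s(z)^2-2h\,s(z)\qquad\text{for all }z\in\cA.
\]
The difference of the two sides is $(s(x)+s(z))(s(x)-s(z)+2h)$. So this rule is exactly Line~\ref{line:elim} of Algorithm~\ref{alg}.

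\begin{theorem}\label{thm:linnash}
If $n_0\ge\max\{2d(d+1),\,48\log T\}$, then \textsc{LinNash} satisfies $\NR_T=O\big(\beta\sqrt{d\nu L/T}\big)$.
\end{theorem}

Up to constant factors, both lower bounds on $n_0$ are also used in \cite{SPB23}: the first to bound the phase lengths, and the second to control the coin tosses.

\begin{proof}
We handle the rounds of Part~I as in \cite{SPB23}. By John's theorem and the symmetry of $J$, the point $c-(x^*-c)/d$ lies in $J\subseteq K$. Its inner product with $\theta^*$ is therefore non-negative, which says that $\langle c,\theta^*\rangle\ge\mu^*/(d+1)$. Hence $m_t\ge\mu^*/(2d+2)$ for $t\le\widetilde T$.

Every list $Q(\cA,n)$ with $n\ge n_0$ has length at most $5n/4$. So the pulls of Part~I form an $n_0$-design unless fewer than $5\widetilde T/12$ coins show tails. By Hoeffding's inequality, this has probability at most $e^{-\widetilde T/72}\le T^{-2}$. These pulls do not depend on the rewards, so Lemma~\ref{lem:elim} applies conditionally on them. It also applies to each later phase.

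A round $t$ in the Part~II phase with parameter $n$ has $t\le\widetilde T+\frac54(2n-2n_0)\le4n$, and the preceding elimination had parameter $n/2$. A union bound over at most $T$ events shows that \eqref{eq:late} holds with probability at least $1-1/T$ for each $t>\widetilde T$.

If $\widetilde T\ge4\tau$, the claim follows from Lemma~\ref{lem:gm} with $D=2d+2$ and $t_0=\widetilde T$, since $n_0/T=\sqrt{d\nu L/T}$. Otherwise, $\NR_T\le\mu^*=O(d\nu L/n_0)=O(\sqrt{d\nu L/T})$.
\end{proof}

\section{Extension of Algorithm \textsc{RootElim} for Infinite Arms}\label{sec:infinite}

For infinite arm sets, the second theorem of \cite{SPB23} gives a bound that grows as $d^{5/4}$. A standard covering argument turns Theorem~\ref{thm:main} into a bound with $d$ in its place. This is the sub-Poisson counterpart of the rate in \cite{SPC26a}. We make no claim about running time here.

\begin{theorem}\label{thm:infinite}
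Let $\cX\subset\R^d$ be compact, and suppose that $\nu T\log^2T=\Omega(1)$. Then \textsc{RootElim}, run on a suitable finite subset of $\cX$, satisfies $\NR_T=O\big(\beta\,d\sqrt{\nu/T}\,\log T\big)$.
\end{theorem}

\begin{proof}
Use the norm whose unit ball is the convex hull of $\cX\cup(-\cX)$, so that $|\langle v,\theta^*\rangle|\le\mu^*\|v\|$ for all $v$. Let $\cN$ be a maximal subset of $\cX$ with pairwise distances greater than $1/T$. Comparing volumes gives $|\cN|\le(2T+1)^d$. By maximality, some arm in $\cN$ has mean at least $\mu^*-\mu^*/T$. Running \textsc{RootElim} on $\cN$ therefore gives \eqref{eq:main} with $L=O(d\log T)$.

Put $\rho'=d\sqrt{\nu/T}\log T$. The hypothesis says that $d/T=O(\rho')$. If $\rho'\ge1$, then $\NR_T\le\mu^*=O(\beta\rho')$. Otherwise $\log d=O(\log T)$, and \eqref{eq:main} is $O(\sqrt{\mu^*}\rho'+\beta\rho'+\rho'^2)=O(\beta\rho')$.
\end{proof}

\section{Conclusion and Future Work}

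When the means are non-negative, a design that estimates the best arm well also earns an $\Omega(1/d)$ fraction of its reward. Given this fact, the Nash regret guarantee for linear bandits follows from phased elimination with shuffled pulls and a square-root comparison. For average regret, Wang \cite{Wan26} recently showed that phased elimination attains the minimax rate on compact arm sets with no logarithmic factors. It would be interesting to know whether the logarithms in Theorem~\ref{thm:infinite} can be removed in a similar way.

\appendix

\section{Necessity of a Condition on the Horizon}\label{app:horizon}

Let $\cX=\{e_1,\dots,e_d\}$. Set one uniformly random coordinate of $\theta^*$ to $1$ and the others to $1/2$, and make the rewards deterministic. Since $e^u-1\ge u$, these rewards are $\nu$-sub-Poisson for every $\nu>0$.

With probability at least $1/2$, any algorithm misses the best arm in all of its first $k=\min\{T,\lfloor d/2\rfloor\}$ rounds. For some $\theta^*$, its average regret is therefore at least $k/(4T)$. By the AM--GM inequality, $\NR_T=\Omega(\min\{1,d/T\})$. Here $\beta=\Theta(\log d)$, so an algorithm can guarantee \eqref{eq:target} only if $\rho\log d=\Omega(\min\{1,d/T\})$. Thus \eqref{eq:horizon} is necessary up to a factor of $\log d$.

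\section{On the Multiplicative Concentration Bound}\label{app:tail}

Let $\widehat\theta$ be the least squares estimator from pulls $x_1,\dots,x_N$. Lemma~6 of \cite{SPB23} asserts that if $z^\top\bV^{-1}x_i\le\gamma$ for all $i$, then for $\delta\in[0,1]$,
\[
\prob\big\{\langle z,\widehat\theta\rangle\le(1-\delta)\langle z,\theta^*\rangle\big\}\le\exp\Big(-\frac{\delta^2\langle z,\theta^*\rangle}{2\nu\gamma}\Big).
\]
The argument applies $(1\pm\delta)^u\le1\pm\delta u$ with $u=z^\top\bV^{-1}x_i/\gamma$. This inequality reverses when $u<0$.

For a counterexample, let $\theta^*=(1,1)$ and pull each of $e_1,e_2$ exactly $k$ times, with Poisson rewards. Take $z=(1,-1+k^{-1/2})$, $\gamma=1/k$, and $\nu=\delta=1$. The assertion becomes $\prob\{\langle z,\widehat\theta\rangle\le0\}\le e^{-\sqrt k/2}$. However, $\sqrt k\,\langle z,\widehat\theta\rangle$ converges in distribution to a normal variable with mean $1$ and variance $2$, so the probability has a positive limit.

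The noise in an estimate comes from the arms that were pulled, and their means can far exceed that of $z$. This is why \eqref{eq:error} is stated in terms of $\mu^*$. Sarkar et al.\ \cite{SPC26a} also raise an objection to the analysis of \cite{SPB23}, in the case of non-negative sub-Gaussian rewards.

\end{document}
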